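# Exact Nearest Neighbor Search in Fixed Dimension d with Query Exponent 1 − Ω̃(1/√d)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic transformation of Huang, Lei, and Tung turns Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) in $d$ dimensions into point search in about $d^2/2$ dimensions. This blow-up looks costly, because the classical exact indexes with subquadratic space save only a factor $n^{O(1/d)}$ over a linear scan in dimension $d$.

We show that the loss lies in those indexes. For every fixed $d$ and $u\in(0,1]$, any $n$ points of $\mathbb R^d$ can be indexed in $O(n^{1+u})$ time and space so that exact nearest neighbor, furthest neighbor, and maximum inner product queries take expected time $O(n^{1-u/(\sqrt d\,\mathrm{polylog}\,d)})$. The index is Monte Carlo and runs on a real RAM with constant-size algebraic and exponential primitives. It needs no assumption on norms, gaps, or precision. For large fixed $d$, it improves the trade-off known since the early 1990s. It also gives $n^{2-\tilde\Omega(1/\sqrt d)}$ time for bichromatic closest pair, diameter, and Euclidean minimum spanning tree.

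**KEYWORDS:** Nearest Neighbor Search; Asymmetric Transformation; Locality-Sensitive Filters; Data-Dependent Partitions

## 1 INTRODUCTION

Nearest Neighbor Search (NNS) asks for the data point closest to a query point. P2HNNS asks for the one closest to a query hyperplane. Huang, Lei, and Tung [12] connect the two problems. After extending each data point to $o=(p;1)\in\mathbb R^d$, they use maps $f,g$ into $\mathbb R^{d(d+1)/2}$ with
$$\langle f(o),g(q)\rangle=\langle o,q\rangle^2,$$
and then apply a hashing scheme for nearest or furthest neighbors.

Their approach has two limitations. The query exponent $\rho$ tends to 1 as the answer approaches the hyperplane, and the dimension is squared. An exact index would remove the first limitation, but it appears to make the second more serious. With space $n^{1+u}$, the classical exponent for exact NNS in $\mathbb R^d$ is [3, 15]
$$\rho=1-\frac{1+u}{\lceil d/2\rceil}.$$
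After the transformation this becomes $1-\Theta(1/d^2)$, whereas partition trees handle hyperplane queries directly with exponent $1-\Theta(1/d)$ [16]. So either the transformation is wasteful, or point search is much easier than its classical bound suggests. We prove the latter.

### 1.1 Our Contributions

We work on a real RAM with unit cost for exponentials, logarithms, uniform random reals, and semialgebraic problems whose size is bounded in terms of $d$.

**Theorem 1.1:** *There is an absolute constant $c$ with the following property. Fix $d\ge2$ and $u\in(0,1]$. Any $n$ points of $\mathbb R^d$ can be indexed in $O(n^{1+u})$ time and space so that each query, chosen independently of the random choices, is answered in expected time $O(n^\rho)$, where*
$$\rho=1-\frac{u}{c\sqrt d\,\log_2^c d}.$$
*With probability at least $1-n^{-3}$, the answer is an exact nearest neighbor. The same holds for furthest neighbor and maximum inner product queries.*

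**Corollary 1.1:** *For fixed $d$, bichromatic closest pair, diameter, and Euclidean minimum spanning tree in $\mathbb R^d$ can be solved exactly, with high probability, in expected time $O(n^{2-1/(\sqrt d\,\mathrm{polylog}\,d)})$.*

The first two problems take $n$ queries with $u=1/2$. The third reduces to the first with polylogarithmic overhead [2]. To our knowledge, all previous bounds for arbitrary real inputs have the form $n^{2-\Theta(1/d)}$.

Combined with the transformation of [12], Theorem 1.1 answers P2HNNS exactly with $\rho=1-u/(d\,\mathrm{polylog}\,d)$, however close the answer is to the hyperplane. For fixed $u$, this matches the saving of partition trees up to logarithmic factors in $d$. Conversely, replacing $\sqrt d$ by $d^{1/2-\epsilon}$ in Theorem 1.1 would beat partition trees on hyperplane queries.

The hidden constants grow very quickly with $d$, and the exponent improves only for large $d$. The result is asymptotic, and we report no experiments.

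### 1.2 Related Work

**Hyperplane Hashing.** Quadratic embeddings for hyperplane queries go back to Jain et al. [13]. For an inner product gap $\alpha$, distance-sensitive hashing gains $\Theta(\alpha^2)$ in the exponent on hyperplane queries [6], while point search gains $\Theta(\alpha)$ [5]. Setting $\alpha=1/\sqrt d$ suggests our bound. The difficulty is that exact search comes with no gap.

**Exact Search.** Lower bounds for halfspace reporting in the pointer machine, obtained by quadratic lifting, also have $\sqrt d$ in the exponent [1]. Under SETH, the saving for bichromatic closest pair must vanish as $d$ grows [19]. The polynomial method gives faster batched search on Boolean inputs [4], but it depends on bounded precision.

**Techniques.** Our square root is related to Lovett's bound for low-rank Boolean matrices [14]. The matrices here are nonnegative, with entries of arbitrary magnitudes. We borrow the filter framework [5], Forster's normalization [8], the packing of caps by volume [7], and the use of Holevo's bound from random access codes [10, 18]. Lemma 2.2 adapts the point location method of Hopkins et al. [11], and Section 4.3 uses an argument of Garsia [9].

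## 2 PRELIMINARIES

### 2.1 Notation and Standard Tools

Let $D\ge d+2$ be a sufficiently large power of 4, with $D=O(d)$. Put
$$k=\sqrt D,\quad L=\ln D,\quad \eta=e^{-L^5},\quad \gamma_0=L^{-5},\quad\gamma_1=L^{-4},\quad\gamma_2=L^{-2}.$$
We write poly for $D^{O(1)}$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le L^{O(1)}b$. Except in time and space bounds, all constants are absolute.

Write $v^{\otimes2}=vv^T$ and $\|v\|_G^2=v^TGv$. Functionals are linear, and inverses are taken on the range. We use the matrix Chernoff bound [20], $\epsilon$-nets and $\epsilon$-approximations [17, 21], the bound on sign patterns of polynomials [17], Doob's maximal inequality, and the following facts.

**(F1) Forster normalization [8, 11].** Given finitely many weighted nonzero vectors in $\mathbb R^r$, choose a subspace maximizing weight divided by dimension. If its dimension is $r'$, it holds at least an $r'/r$ fraction of the weight. On it there is a map $p\mapsto\Theta'\Theta p/\|\Theta p\|$, with $\Theta,\Theta'$ invertible, after which $\mathbb E\,p^{\otimes2}=I$ and every image has squared norm at most $2r'$. Transforming functionals accordingly preserves their signs.

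**(F2) Spanners.** Every finite set contains a basis of its span in which all its vectors have coordinates in $[-1,1]$. A basis of maximum volume has this property.

**(F3) Holevo's bound [10].** Let $\mathsf S$ be von Neumann entropy. For density matrices $\varrho=y\varrho_1+(1-y)\varrho_2$ and $0\preceq\Pi\preceq I$,
$$\mathsf S(\varrho)-y\mathsf S(\varrho_1)-(1-y)\mathsf S(\varrho_2)\ge y\big(\sqrt{\mathrm{tr}\,\Pi\varrho_1}-\sqrt{\mathrm{tr}\,\Pi\varrho}\big)^2.$$

**(F4)** A nonnegative affine function on a convex body in $\mathbb R^D$ has at least $1/(D+1)$ of its maximum at the centroid.

### 2.2 Describing a Functional

In a *description*, a sender knows a functional, and shares the point set and random coins with a receiver. The *cost* is the expected length of a prefix-free message.

**Lemma 2.1:** *Let $\nu$ be a finitely supported measure on $\mathbb R^D$ of mass at most poly, and let $G=\int p^{\otimes2}d\nu$. Suppose $|f|\le\mathrm{poly}$ on the support and $\epsilon\ge\eta$. Then $f$ can be described within $\mathrm{poly}\cdot\epsilon$ in the norm $\|\cdot\|_G$ at cost*
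$$\lesssim1+\int_{|f|>\epsilon}(1+\|p\|_{G^{-1}}^2)\,d\nu.$$

PROOF. Sample each $p$ independently with probability $\min\{1,cL\nu(p)(1+\|p\|^2_{G^{-1}})\}$, for a large constant $c$. With probability at least $1/2$, the sample has size poly and satisfies $G\preceq\mathrm{poly}\sum p^{\otimes2}$. Redraw until this holds. The sender lists the sampled points with $|f|>\epsilon$, and their values to accuracy $\epsilon$. Any functional consistent with the list is accurate enough. □

**Lemma 2.2:** *Let $g$ vanish at no point of a finite weighted set in $\mathbb R^r$, where $r\le D$. A description of cost $\lesssim r$ determines the sign of $g$ on all but a $1/D$ fraction of the weight. It consists of poly many guarantees of the form "$|g(x)-\hat g(x)|\le\epsilon\|\Theta x\|$ for all $x$ in a given subspace."*

PROOF. Apply (F1) to the undecided points and scale so that $\|g\|=1$. At least a $1/(4r')$ fraction of the points in the subspace have $|g|>1/2$.

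Consider the thresholds $\epsilon_i=D^{-ci}/2$. For some $i=O(L)$, the fraction above $\epsilon_{i+1}$ is at most twice the fraction $\delta$ above $\epsilon_i$. For large $c$, Lemma 2.1 decides all points above $\epsilon_i$ at cost $\lesssim r'\delta$. These form at least a $\delta r'/r$ fraction of the undecided weight. Repeat. The fractions sum to at most $L+1$ before the remaining weight falls below $1/D$. □

## 3 FILTERING SCHEMES FOR EXACT SEARCH

### 3.1 Overview

After the lifting $p\mapsto(p;\|p\|^2)$, each query in Theorem 1.1 minimizes a linear objective. Appending a coordinate 1 and subtracting the minimum gives a nonnegative functional $q$ that vanishes at the answer. We want to discard a $1/\mathrm{polylog}\,D$ fraction of the points using only $e^{\tilde O(k)}$ buckets.

A volume argument does this when the values of $q$ have a bounded range (Section 3.3). In general, they spread over arbitrarily many scales. Our main structural theorem deals with this: if the large values of $q$ do not concentrate in the cells of a few fixed partitions, then $q$ is bounded modulo one of a few subspaces of dimension $\tilde O(k)$. We split the data by these partitions until we reach a cell where the large values do concentrate. Only then do we pay for a description of $q$.

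A *filter family* is a random list of subsets, called buckets, with a randomized rule selecting the buckets that a query visits. Let $N(p)$ count the visited buckets containing $p$. Call $p$ *protected* if
$$\mathbb E(1-s)^{N(p)}\le e^{-s}\quad\text{for all }s\in[0,1].$$
This holds if $N(p)=1$, or if $N(p)$ is binomial with mean at least 1.

**Theorem 3.1:** *Every set $P\subset\mathbb R^{D-1}$ of $n\ge e^{D^2}$ points has a filter family with at most $2^K$ buckets, where $K\lesssim k$, with the following property. For every linear objective injective on $P$, the minimizer is protected and*
$$\mathbb E\sum_{p\in P}N(p)\le(1-L^{-6})n.$$
*For fixed $D$, construction takes $O(n)$ time and bucket selection takes $O(1)$ time.*

### 3.2 Tests and Light Queries

Call a set $A$ *isotropic* if it has dimension at most $D$ and at most $e^{D^2}$ points, each with $\|p\|^2\le2D$, and its uniform measure $\mu$ satisfies $\int p^{\otimes2}d\mu=I$.

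A *test* is a triple $(B,\mathcal P,w)$. Here $\mu(B)\ge D^{-8}$, the *price* $w$ lies in $[k,D]$, and $\mathcal P$ is a partition of $B$ with entropy $\lesssim D/w$ under $\mu_B=\mu(\cdot\mid B)$. For a list of tests, a set $S\subseteq A$, and $i\in\{0,1,2\}$, define the measure
$$\omega_S^i=\sum_{(B,\mathcal P,w)}\ \ \sum_{C\in\mathcal P:\ \mu(S\mid C)\ge\gamma_i}w\,\mu_B|_C .$$
It increases with $S$ and decreases with $i$. A set $S$ is *light* if $\omega_S^0(A)\le k$. A functional $q$ is *light* if $q\ge0$ on $A$ and $\{q>1\}$ is light.

**Theorem 3.2:** *Every isotropic set has a list of $\tilde O(1)$ tests, including one with $B=A$ and $w=D$, and a list of $e^{\tilde O(k)}$ subspaces of dimension $\tilde O(k)$, such that every light functional is within Euclidean distance $\eta^{-2}$ of a listed subspace.*

The proof is in Section 4.

### 3.3 Cone Filters

**Lemma 3.1:** *Let $\Gamma=\eta^{-4}$. Every finite $W\subset\mathbb R^D$ has a filter family with $e^{\tilde O(k)}$ buckets such that, for every functional with $0\le q\le\Gamma$ on $W$, all points with $q(p)\le1/(2D)$ are protected and*
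$$\mathbb E\sum_pN(p)\le(1+3/D)|W|-\tfrac14|\{q\ge1\}|.$$

PROOF. Let $\mathcal K$ be the cone generated by the vectors $p^+=(p;1)$. Regard affine functions of $p$ as linear functions of $p^+$. For $\phi$ positive on $W$, put $\Phi(\phi)=\int_{\mathcal K}e^{-\phi(x)}dx$, integrating in the span of $\mathcal K$.

Start with $C=W$ and $\phi=1$. Call a functional $g$ *admissible* if $0\le g\le\Gamma$ on $W$ and $g\le1$ on at least half of $C$. While some admissible $g$ has $\Phi(\phi+g)<e^{-k}\Phi(\phi)$, replace $\phi$ by $\phi+g$ and $C$ by $C\cap\{g\le1\}$. After $s$ steps, homogeneity gives $e^{-sk}\ge(1+s\Gamma)^{-D-1}$. Thus the process stops with $s\lesssim k$, $|C|\ge2^{-s}|W|$, and $\phi\le s+1$ on $C$.

Remove $C$ and repeat on the remaining points. After $e^{\tilde O(k)}$ cells, at most $|W|/D$ points remain. They form a bucket that is always visited.

For each cell $C$, draw $\lceil(1+1/D)e^{k+s+1}\rceil$ independent points $x\in\mathcal K$ with density $e^{-\phi}/\Phi(\phi)$. Each defines a bucket. If $p\in C$ and $x-p^+\in\mathcal K$, put $p$ in this bucket with probability $e^{\phi(p)-s-1}$.

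The query takes $g=tq$, with the largest $t\le1$ that makes $g$ admissible. It visits bucket $x$ with probability
$$e^{-g(x)}e^{-k}\,\Phi(\phi)/\Phi(\phi+g)\le1.$$
Integrating over $p^+ +\mathcal K$ shows that a given bucket contains $p$ and is visited with probability $e^{-k-s-1}e^{-g(p)}$. So $N(p)$ is binomial, with mean between $(1+1/D)e^{-g(p)}$ and $(1+2/D)e^{-g(p)}$. Finally, either $t=1$, or $g\ge1$ on at least half of $C$. Both claims follow. □

### 3.4 A Data-Dependent Multi-Partition Strategy

We now prove Theorem 3.1. Append a coordinate 1 to each point and draw a random subset of $\lfloor e^{D^2}\rfloor$ points. Let $q$ be the objective minus its minimum on this sample. We first build filters for the sample.

**The Tree.** The root is the sample. At each node, apply (F1), and apply Theorem 3.2 to the resulting isotropic subset $A$. Let $\beta_i\ge D^{-9}$ be the fraction of the node lying in the set $B_i$ of test $i$. Choose test $i$ with probability $w_i/(\beta_i\Lambda)$, where $\Lambda=\sum_iw_i/\beta_i$. The children are the cells of this test and the rest of the node.

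At this node, the query finds the least $\theta\in q(A)$ for which $\{q>\theta\}$ is light, and rescales so that $\theta=1$. This is possible because $q$ has at most one zero, so the test of price $D$ shows that $\{q>0\}$ is not light. By minimality, $\{q\ge1\}$ is not light. A cell of the chosen test *wins* if $\{q\ge1\}$ has density at least $\gamma_0$ in it.

Follow a uniformly random sample point down the tree. At each step it enters a winning cell with probability
$$\omega^0_{\{q\ge1\}}(A)/\Lambda>k/\Lambda\ge D^{-11}.$$
Test $i$ decreases the logarithm of the node size by $\lesssim\beta_iD/w_i$ in expectation. The expected decrease per step is therefore $\lesssim D/\Lambda$, which is $\tilde O(k)$ times the winning probability. Summing over steps, the expected decrease up to and including the first win is $\lesssim k$.

Truncate the tree at depth $D^{12}$ and below relative size $e^{-K_0}$, for a suitable $K_0\lesssim k$. By Markov's inequality, the point reaches a retained winning cell with probability at least $1/2$. There are $e^{\tilde O(k)}$ retained nodes, each with more than $2D$ points. At each node, the points with no retained child form one bucket. The query visits this bucket unless it has already won on that path.

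**Filters at a Winning Cell.** In the coordinates of the parent, Theorem 3.2 gives $q=q_U+q_\perp$, where $q_U$ lies in a listed subspace $U$. Moreover, $|q_\perp(p)|\le\eta^{-3}$ for every normalized vector $p$.

Let $\Pi_U$ be the orthogonal projection onto $U$. Apply Lemma 2.2 to the vectors $(\Pi_Up;1)$ and the functional $q_U(p)-\tau$, choosing $\tau\in(\eta^{-3},2\eta^{-3})$ to avoid zeros. With probability at least $1/2$ the message has length $\lesssim k$. Otherwise, the query visits the whole cell as one bucket. For every $U$ and every short message, we prepare the following:

- Points declared positive have $q>0$ and go in no bucket.
- Undecided points form one bucket, which is visited.
- Points declared negative have $q\le\Gamma$ and receive the filters of Lemma 3.1.

There are $e^{\tilde O(k)}$ buckets in total. The average of $\mathbb EN(p)$ over the sample is at most $1+O(1/D)-\gamma_0/16$.

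**Extension to All Points.** The *type* of a point of $P$ records the following, for every node, subspace, and short message:

1. whether it lies in the subspace chosen by (F1);
2. which sign, if any, the message guarantees for it;
3. whether its normalization lies in the span of the points declared negative, with coordinates in $[-1,1]$ in a spanner of them, and if so, these coordinates to accuracy $\eta^5$.

Types are determined by the signs of $e^{\tilde O(k)}$ polynomials of bounded degree. Hence unions of types, over all choices of these polynomials, have VC dimension $\exp\tilde O(D^{3/2})$. With probability $1-1/D$, the sample is a $1/D$-approximation for all such unions.

Each point of $P$ copies the buckets of a random sample point of its type, its *proxy*. Points without a proxy form a bucket that is always visited. Types do not depend on the coins of Lemma 3.1, and over those coins $\mathbb EN\le2$. So the average of $\mathbb EN$ changes by $O(1/D)$, which proves the stated bound.

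The minimizer $p^*$ has $q(p^*)\le0$, so its proxy is not declared positive. If its proxy $p$ is declared negative, then $q(p)\le D\eta^5\Gamma\le1/(2D)$. In all other cases $N(p^*)=1$. Thus $p^*$ is protected.

All work on the sample has size bounded in terms of $D$. The tests in Section 4 are found by finite search, and the subspaces by solving a semialgebraic problem. This proves Theorem 3.1. □

### 3.5 The Index

We now prove Theorem 1.1.

**Indexing Phase.** Remove duplicates. Apply Theorem 3.1 and recurse independently in every bucket, to depth $t=\lfloor u\log_2n/(2K)\rfloor$. Sets smaller than $e^{D^2}$ are leaves. This takes $O(n^{1+u/2})$ time and space. Build $O(\log^2n)$ independent copies.

**Query Phase.** Follow all selected buckets, scan the leaves reached, and return the best point. One copy takes expected time $O(2^{Kt}+n(1-L^{-6})^t)$.

If each child containing the minimizer finds it with probability at least $s$, its parent does so with probability at least $1-e^{-s}\ge s/(1+s)$. One copy therefore succeeds with probability at least $1/(t+1)$, and the repetitions give the stated guarantee.

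To handle ties, add $(\xi,\xi^2,\dots)$ to the objective and let $\xi\downarrow0$. For small $\xi$ the objective is injective, and its minimizer is a fixed correct answer. The discrete decisions of the query are semialgebraic, hence eventually constant, and its visiting probabilities converge. We use these limits. The guarantees pass to them by bounded convergence. □

## 4 COVERING THE LIGHT QUERIES

We prove Theorem 3.2 in three stages. We construct the tests, show how to describe one scale of a functional, and then bound the total cost over all scales.

### 4.1 Construction of the Tests

Let $\mathcal P$ partition a subset of $A$. Write $C(p)$ for the cell of $p$ and $\bar C$ for the mean of a cell. For a refinement $\mathcal P'$, put
$$R(\mathcal P)=\int(p-\bar C(p))^{\otimes2}d\mu,\qquad h=\int\ln\frac{\mu(C(p))}{\mu(C'(p))}\,d\mu .$$
We call $h$ the entropy of the refinement. The partition $\mathcal P$ is *$(\Sigma,\lambda)$-regular* if every refinement satisfies $\mathrm{tr}\,\Sigma^{-1}(R(\mathcal P)-R(\mathcal P'))\le\lambda h$.

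Among the refinements of any partition, a minimizer of $\ln\det(G+R)+\lambda h$ is $(G+R,\lambda)$-regular, by concavity of $\ln\det$. If $\lambda\le D$, splitting off a single point shows that regularity implies
$$\|p-\bar C(p)\|^2_{\Sigma^{-1}}\le D^4.\tag{1}$$

**Lemma 4.1:** *Let $\mathcal P$ be a $(\Sigma,\lambda)$-regular partition of $X\sqcup Y$. Call a cell lost if $\mu(Y\mid C)>1/2$, and let $\beta$ be the mass of the lost cells. Let $o(p)$ be the mean of $C(p)$ if this cell is lost, and of $C(p)\cap X$ otherwise. For a refinement $\mathcal P'$ of $\mathcal P|_X$ with entropy $h$, put $M=\int_X(\bar C'(p)-o(p))^{\otimes2}d\mu$. Then*
$$\mathrm{tr}\,\Sigma^{-1}M\le4\lambda(h+\beta),\qquad R(\mathcal P)\preceq R(\mathcal P')+M+2\int_Y(p-\bar C(p))^{\otimes2}d\mu.$$

PROOF. Extend $\mathcal P'$ to $Y$. In a lost cell, make $Y\cap C$ a new part. In any other cell, send each point of $Y$ to a random part, with probability proportional to the mass of that part. By concavity, the expected entropy is at most $2h+\beta$.

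The decrease in $R$ is $\sum v^{\otimes2}/m$ over all parts, where $m$ is the mass of a part and $v$ is its integral of $p-\bar C$. In a cell that is not lost, $\mathbb Em\le2\mu(C')$ and $\mathbb Ev=\mu(C')(\bar C'-o)$. Since $v^{\otimes2}/m$ is jointly convex, the expected decrease is at least $M/2$. Regularity gives the first claim.

For the second, note that $\int_X(p-o)^{\otimes2}=R(\mathcal P')+M$. Changing the center from $o$ to $\bar C$ adds $\mu(C\cap X)(o-\bar C)^{\otimes2}$ in each cell that is not lost. By Cauchy–Schwarz, this is at most $\int_{Y\cap C}(p-\bar C)^{\otimes2}$. □

For a list of tests, put $\kappa_0=k\sum_{\text{tests}}\mu_B$.

**Lemma 4.2:** *Suppose $E_p\succeq0$, $\int E_p\,d\mu\preceq\Sigma$, and $\mathrm{tr}\,\Sigma^{-1}E_p\le D^4$. There are $O(L^2)$ tests such that, for any list containing them, all $S\subseteq A$ and all $0\preceq Q\preceq\Sigma^{-1}$ satisfy*
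$$\int_S\mathrm{tr}(QE_p)\,d\mu=O\big(\mathrm{tr}(Q\Sigma)/L+\omega_S^2(S)+\kappa_0(S)+1/D\big).$$

PROOF. Change coordinates so that $\Sigma=I$, and put $s(p)=\mathrm{tr}(QE_p)$. Group the points by the least $t\in\{D,2D,4D,\dots\}$ with $\mathrm{tr}E_p\le t$. Each group $B$ has $t\mu(B)\le2D$. Groups of mass below $D^{-8}$ contribute $O(1/D)$ in total.

In any other group, define the density matrices $\varrho_p=\mathrm{diag}(E_p/t,\,1-\mathrm{tr}E_p/t)$, and let $\varrho_C$ be their average on $C$. For each dyadic $w\in[k,D]$, take the partition of $B$ minimizing
$$\sum_C\mu_B(C)\,\mathsf S(\varrho_C)+\frac{w}{DL^2}H(\mathcal P),$$
where $H$ is entropy under $\mu_B$. Its entropy is $\lesssim D/w$, so it is a test of price $w$.

Points of $S\cap B$ with $s/t\le k/D$ contribute at most $2k\mu_B(S)$. The others lie in bands $S_w=S\cap B\cap\{w/(2D)<s/t\le w/D\}$. For a cell $C$ of the test of price $w$, let $y=\mu(S_w\mid C)$.

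- Cells with $y<D^{-4}$ contribute $O(D^{-3})$ in total.
- A cell with $y\ge\gamma_2$ contributes at most $2w\mu_B(S\cap C)$, which is counted in $2\omega_S^2(S)$.
- For any other cell, let $a$ and $\bar a$ be the means of $s/t$ on $S_w\cap C$ and on $C$. Splitting off $S_w$ cannot improve the partition. So (F3) gives $(\sqrt a-\sqrt{\bar a})^2\le10a/L$, and hence $a\le2\bar a$. The cell contributes at most $2\gamma_2\int_Cs$.

Sum over the groups and the $O(L)$ bands, using $\int s\le\mathrm{tr}\,Q$. □

Taking $Q$ to be a spectral projection gives a useful consequence. For a list of $\tilde O(1)$ tests and any constant $c>0$,
$$\textstyle\int_SE_p\,d\mu\ \text{ has }\lesssim k+\omega_S^2(A)\text{ eigenvalues above }c\text{ relative to }\Sigma.\tag{2}$$

**The Tests.** For dyadic $w\in[k,D]$, set $\lambda'_w=w/L^{c_0}$ and $\lambda_w=\lambda_w'/L^6$. The constant $c_0$ is fixed in Step 3 below. Let $\mathcal P_w$ minimize $\ln\det(\eta I+R)+\lambda_wh$ over the partitions of $A$, and put $\Sigma_w=\eta I+R(\mathcal P_w)$. The log-determinant varies by $\lesssim D$, so $(A,\mathcal P_w,w)$ is a test.

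Our list consists of these tests and those given by Lemma 4.2 for two kinds of families:

- $E_p=p^{\otimes2}$, with $\Sigma=I$;
- $E_p^w=\frac12\mathbb E_{p'\in C(p)}(p-p')^{\otimes2}$, with $\Sigma=\Sigma_w$ and $C(p)\in\mathcal P_w$.

The second kind has $\int E_p^w=R(\mathcal P_w)$ and meets the trace bound by (1).

### 4.2 Describing One Scale

Fix a net $A_0\subseteq A$ of size poly that meets every set of mass at least $D^{-20}$ of the form $\{q\le1\}\setminus\{p:p^{\otimes2}\preceq\Sigma\}$. For a light $q$, define
$$\Sigma_q=\sum_{z\in A_0,\ q(z)\le1}z^{\otimes2},\qquad T_q=\{p\in A:q(p)\le1,\ p^{\otimes2}\preceq\Sigma_q\}.$$
The set $T_q$ omits mass less than $D^{-20}$ from $\{q\le1\}$. Therefore
$$\omega^1_{A\setminus T_q}(A)\le k+1.\tag{3}$$
Let $U_q$ be spanned by the eigenvectors of $\int_{T_q}p^{\otimes2}d\mu$ with eigenvalue below $1/2$. By (2), $\dim U_q\lesssim k$.

**Lemma 4.3:** *For each light $q$ there is a measure $\kappa_q\le\mathrm{poly}\cdot(\mu+\mathrm{unif}_{A_0})$, of mass $\lesssim k$, with the following property. Suppose $0\le f\le1$ on $T_q$, and put*
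$$S=\{p\in T_q:f(p)>\sqrt\eta\},\qquad \sigma=\kappa_q(S)+\omega_S^2(S).$$
*To a receiver who knows $q$, the functional $f$ can be described within $\eta^{1/3}$ on $T_q$ at cost $\lesssim1+\sigma$. If $\max_{T_q}f\ge1/\mathrm{poly}$, then $\sigma=\Omega(1)$.*

The main use of nonnegativity is the following packing argument.

**Lemma 4.4:** *Let $G\succ0$, $\mathcal E=\{x:x^{\otimes2}\preceq G\}$, $\tau\ge1$, and*
$$\Psi(C)=\ln\frac{\mathrm{vol}(\mathcal E+\mathrm{conv}\,C)}{\mathrm{vol}\,\mathcal E}.$$
*Every $C_0\subseteq A$ has a partition, of entropy $\lesssim\Psi(C_0)/\tau+D^{-5}$ under $\mu_{C_0}$, whose cells $C$ have the following property. Suppose $f$ is known within $\epsilon\ge\eta$ in $\|\cdot\|_G$, $0\le f\le1$ on $C$, and $y=\mu(f>\epsilon\mid C)\le1/2$. Then $f$ can be described within $\mathrm{poly}\cdot\epsilon$ on $C$ at cost $\lesssim1+\tau y$. No message is needed if it is known that $\tau y\le1/100$.*

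PROOF. Repeatedly remove a nonempty subset minimizing $\Psi(C)-\tau\ln\mu(C)$. Each takes at least an $e^{-x}$ fraction of what remains, where $x=\Psi(C_0)/\tau$. The cell index thus has mean at most $e^x$. Its entropy is at most that of a geometric variable with this mean, which is $\lesssim x+D^{-5}$.

Let $V=\mathcal E+\mathrm{conv}\,C$ and $V_f=\mathcal E+\mathrm{conv}(C\cap\{f\le\epsilon\})$. By minimality, $\mathrm{vol}V_f\ge e^{-v}\mathrm{vol}V$ for $v=\lceil2\tau y\rceil$, and the sender transmits $v$. Shrink $V_f$ about its centroid by the factor $1-D^{-2}$ to obtain its *core*.

Consider all functionals that are nonnegative on $C$, agree with the receiver's knowledge, and satisfy this volume bound. A maximal family with disjoint cores has at most $2e^v$ members. The sender names a member $f'$ whose core meets that of $f$.

The difference $f-f'$ is at least $-3\epsilon$ on $V_{f'}$ and at most $3\epsilon$ on $V_f$. Apply (F4) to $f-f'+3\epsilon$ and evaluate at a common point of the cores. This gives $|f-f'|\le\mathrm{poly}\cdot\epsilon$ on $V_{f'}$.

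Now enlarge $V_{f'}$ as follows. If a point of $C$ lies more than $2D$ widths outside the current body in some direction, take the convex hull with that point. Each step at least doubles the volume, so there are at most $2v$ steps. The sender transmits $f$ at these points, which determines $f$ on $C$ within $\mathrm{poly}\cdot\epsilon$.

If $\tau y\le1/100$, use $v=1/50$. The family then has one member, and no enlargement occurs. □

PROOF OF LEMMA 4.3. Write $T=T_q$. Descriptions take place in the span of $T$.

**Step 1: Regular partitions of $T$.** Choose $\dim U_q$ or fewer points of $A_0\cap T$ whose projections form a spanner of the projection of $A_0\cap T$ onto $U_q$. Let $\nu$ be $\mu|_T$ plus unit atoms at these points, and put $G_T=\int p^{\otimes2}d\nu$. Each $p\in T$ is a combination of the chosen points with coefficients at most poly, plus a vector of norm at most poly orthogonal to $U_q$. Hence
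$$p^{\otimes2}\preceq\mathrm{poly}\cdot G_T\quad(p\in T),\qquad\|f\|_{G_T}\le D.\tag{4}$$

Fix $w$, and take any refinement of $\mathcal P_w|_T$, with entropy $h$ and residual matrix $R$. Lemma 4.1 and (3) give
$$R(\mathcal P_w)\preceq R+M+4\int_{A\setminus T}E_p^w,\qquad\mathrm{tr}\,\Sigma_w^{-1}M\le4\lambda_wh+4(k+1).$$
By (2), on a subspace of functionals of codimension $O(\lambda_wh)+\tilde O(k)$, both $M$ and $4\int_{A\setminus T}E_p^w$ are at most $\Sigma_w/8$, and $G_T\succeq I/2$. On that subspace,
$$\eta G_T+R\succeq\Sigma_w/4.\tag{5}$$

Let $\mathcal P'_w$ minimize $\ln\det(\eta G_T+R)+\lambda'_wh$ among these refinements. Put $R'=R(\mathcal P_w')$, $\Sigma'=\eta G_T+R'$, and $R_0=R(\mathcal P_w|_T)$.

Consider the eigenvalues of $R_0-R'\preceq M$ relative to $\eta G_T+R_0$. Each is at most $1-\eta/2$. By (5) for the trivial refinement, their sum is $O(\lambda_wh)+\tilde O(k)$. Minimality therefore gives
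$$\lambda_w'h\le O(L^5)\big(\lambda_wh+\tilde O(k)\big),$$
so $h\lesssim k/w$. Consequently $\mathrm{tr}\,\Sigma_w^{-1}M\lesssim k$, and $\Sigma'\succeq\Sigma_w/4$ on a subspace $F$ of codimension $\lesssim k$.

**Step 2: The measure $\kappa_q$.** Put $v_p=p-\bar C'(p)$, with cells taken in $\mathcal P_w'$. Choose a $\Sigma'$-orthonormal basis $e_i$ of the functionals on the span of $T$, with all but the first $l\lesssim k$ lying in $F$. Let $\kappa_q$ be the sum of $\kappa_0$, the unit atoms of $\nu$, and the following measures:

- for each $w$, the measure with $\mu$-density $\sum_{i\le l}e_i(v_p)^2+\|\bar C'(p)-o(p)\|_{\Sigma_w^{-1}}^2$ on $T$;
- for each $w$, the measure $w\mu$ on those cells of $\mathcal P'_w$ that have less than a quarter of the mass of their $\mathcal P_w$-cell;
- the analogous measure with density $\sum_{i\le l}e_i(p)^2$, defined using $G_T$ and $F=U_q^\perp$.

Each has mass $\lesssim k$. For the second kind, this follows from (3) and $h\lesssim k/w$. All densities are at most poly, by (1) and (4).

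We claim that, for $0\preceq Q\preceq\Sigma'^{-1}$,
$$\int_S\|v_p\|_Q^2\,d\mu=O\big(\mathrm{tr}(Q\Sigma')/L+\sigma+1/D\big).\tag{6}$$
Let $Q_F$ be the block of $Q$ on $F$ in the basis $e_i$. Then $Q\preceq2Q_F+2\sum_{i\le l}e_i^{\otimes2}$. Also $Q_F\preceq4\Sigma_w^{-1}$ and $\mathrm{tr}(Q_F\Sigma_w)\le4\,\mathrm{tr}(Q\Sigma')$. Write $v_p=(p-o(p))-(\bar C'(p)-o(p))$, and note that $(p-o(p))^{\otimes2}\preceq4E_p^w$. Lemma 4.2 bounds the contribution of $p-o(p)$ under $Q_F$, and $\kappa_q(S)$ bounds the rest. This proves (6).

The same argument gives, for $0\preceq Q\preceq G_T^{-1}$,
$$\int_S\|p\|_Q^2\,d\nu=O\big(\mathrm{tr}(QG_T)/L+\sigma+1/D\big).\tag{7}$$
If $\max_Tf\ge1/\mathrm{poly}$, then by (4) almost all of $\|f\|_{G_T}^2$ comes from $S$. Taking $Q=f^{\otimes2}/\|f\|^2_{G_T}$ in (7) shows that $\sigma=\Omega(1)$.

Finally,
$$\text{the cells of }\mathcal P_w'\text{ with }\mu(S\mid C')\ge1/4\text{ have total mass }O(\sigma/w).\tag{8}$$
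Indeed, either such a cell carries the second kind of measure, or $S$ has density at least $1/16$ in its $\mathcal P_w$-cell.

**Step 3: Differences within cells.** Suppose the receiver knows a set $X\subseteq T$ with $T\setminus X\subseteq S$. Let $\epsilon\ge D^2\sqrt\eta$ and $\delta=\mu(X\cap\{f>\epsilon\})$. We show that all differences of $f$ within cells of $\mathcal P'_w$ can be described to accuracy $e^{O(L^3)}\epsilon$ at cost $\lesssim1+w\delta+\sigma$.

The receiver maintains a matrix $G$ and an approximation to $f$ in $\|\cdot\|_G$. Initially $G=D\eta G_T$ and the approximation is zero. To *inflate* $G$ is to multiply it by a sufficiently large poly, which multiplies the error by poly.

We proceed in rounds. At the start of a round, put
$$Q=(G+R')^{-1},\qquad\ell(p)=\|v_p\|_Q^2,\qquad m=1+\mathrm{tr}(QR').$$
Then $\mathrm{tr}(Q\Sigma')\le m$, and $\ell\le D^4$ by (1). Refine $\mathcal P'_w|_X$ by the classes $\{\ell\le w\}$ and $\{2^iw<\ell\le2^{i+1}w\}$ for $i\ge0$. This has entropy $\lesssim m/w$.

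For a subset $C$ of a cell, let $J(C)=\sum v^{\otimes2}$, summed over a spanner of $C-C$. Let $e(C)$ count the eigenvalues of $J(C)$ above 1 relative to the current $G$. Since $J(C)\preceq\mathrm{poly}\cdot Q^{-1}$, one inflation ensures that any $D+1$ such subsets satisfy
$$\ln\det\Big(I+G^{-1}\sum_iJ(C_i)\Big)\lesssim m.\tag{9}$$
Also, a set with $e(C)=e$ can be cut into $(\mathrm{poly}/\eta)^e$ pieces that, after one more inflation, have diameter at most $D^{-9}$ in $\|\cdot\|_{G^{-1}}$. After that inflation, $\Psi(C)\lesssim e+D^{-7}$.

Now run batches $b=1,2,4,\dots,w$. In batch $b$:

1. Inflate $G$ and refine every current cell by Lemma 4.4, with $\tau=w/b$.
2. Draw $b$ public points from $\mu$, ignoring those outside $X$.
3. The sender flags the sampled cells that are *dense*, meaning $\mu(f>\epsilon\mid C)>1/2$. It describes $f$ on the other sampled cells by Lemma 4.4, listing only those that need a message.
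4. Add $J(C)$ to $G$ for every sampled cell that is not dense.

The expected cost is $\lesssim1+b\tau\delta=1+w\delta$, and the error grows by a factor poly.

Call a point of $X$ *good* while none of its cells created in these batches is dense. After batch $b$ we can ensure that
$$\int_{\rm good}e(C(p))\,d\mu\lesssim m/b.\tag{10}$$
To see this, add the sampled matrices one at a time, using zero for dense cells and ignored points. By submodularity of $\ln\det$ and exchangeability, the expected increments decrease. By (9), the increment from one more sample is $\lesssim m/b$ in expectation. For a good point, that increment is at least $e(C(p))\ln2$. So (10) holds on average. The sender names the first sample in a public sequence for which both (10) and the cost bound hold up to a constant factor.

By (9) and (10), each batch refines the good cells with entropy $\lesssim m/w$. For the analysis only, cut the final good cells into the small pieces described above. By (10) with $b=w$, this also has entropy $\lesssim m/w$. We obtain a refinement $\mathcal P''$ of $\mathcal P_w'$ restricted to the good points, with entropy $h''\lesssim m/w$. After a last inflation, $R(\mathcal P'')\preceq G/D$.

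The constants in the bound on $h''$ do not depend on $c_0$. Fix $c_0$ so that $4\lambda_w'h''\le m/4$.

Let $Y$ be the set of points of $T$ that are not good. It consists of $T\setminus X\subseteq S$ and disjoint dense cells of total mass at most $2\delta$. Each of those cells lies within one class of $\ell$. By (6),
$$\int_Y\ell\le2w\delta+5\int_S\ell=O(m/L+w\delta+\sigma+1).$$
By (8), the cells of $\mathcal P'_w$ lost to $Y$ have mass $O(\delta+\sigma/w)$. Apply Lemma 4.1 to $\mathcal P'_w$ and $\mathcal P''$, and take the trace against the new $(G+R')^{-1}\preceq Q\preceq\Sigma'^{-1}$. This gives
$$m_{\rm new}\le m/2+O(1+w\delta+\sigma).$$

After $O(L)$ rounds, $m=O(1+w\delta+\sigma)$. At most $2m$ eigenvalues of $R'$ relative to $G$ exceed 1, and the sender transmits the corresponding coordinates of $f$. Now $f$ is known within $e^{O(L^3)}\epsilon$ in $\|\cdot\|_{G+R'}$. By (1), this gives the required differences.

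**Step 4: Increasing the price.** Start with $X=T$ and $\epsilon=D^2\sqrt\eta$. Apply Step 3 for $w=k,2k,\dots,D$. Initially $w\delta\le\kappa_0(S)\le\sigma$.

Suppose an application has accuracy $\epsilon'\ge\epsilon$. Delete from $X$ every $p$ for which some estimated difference $f(p)-f(p')$ exceeds $2\epsilon'$. Such points lie in $S$, because $f\ge0$. A remaining point with $f>4\epsilon'$ has its whole cell in $S$. So, by (8), setting $\epsilon=4\epsilon'$ leaves $\delta=O(\sigma/w)$. Every application therefore costs $\lesssim1+\sigma$. At the end, $\delta=O(\sigma/D)$ and $\epsilon\le e^{O(L^4)}\sqrt\eta$.

Let $G_X=\int_Xp^{\otimes2}d\nu$. By (7), only $l'=O(1+\sigma)$ eigenvalues of $G_X$ relative to $G_T$ are below $1/2$. With $S'=X\cap\{f>\epsilon\}$, it follows that
$$\int_{S'}\|p\|_{G_X^{-1}}^2d\nu\le l'+2\int_{S'}\|p\|^2_{G_T^{-1}}d\nu\le l'+O(D\delta+\kappa_q(S)).$$
Apply Lemma 2.1 to $\nu|_X$, and transmit the $l'$ exceptional coordinates. The cost is $\lesssim1+\sigma$. By (4), the receiver now knows $f$ within $\eta^{1/3}$ on $T$. □

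### 4.3 Descending Through All Scales

Call two light functionals *close* if each is at most $\eta^{-2}/2$ on the other's set $T$. If $q$ is close to $q'$, then $q$ is within distance $\eta^{-2}$ of $U_{q'}$. It therefore suffices to show that every finite family $\mathcal Q$ of light functionals with no close pair has $\ln|\mathcal Q|\lesssim k$. A maximal such family then supplies the subspaces of Theorem 3.2.

Draw $q$ uniformly from $\mathcal Q$. We identify it at cost $\lesssim k$.

**The Protocol.** The parties maintain sets $X\subseteq A$ and $Z\subseteq A_0$, initially $A$ and $\emptyset$. At the start of each round, they permanently delete from $X$ every point whose posterior probability of lying in $T_q$ is below $1/2$.

Let $\theta=\max_Xq$, with $\theta=0$ if $X$ is empty. Put $a=D|A_0|$. Call $q$ *spanned* if
$$\Sigma_q\preceq a^4\Big(\int_{T_q\cap X}p^{\otimes2}d\mu+\sum_{z\in Z}z^{\otimes2}\Big).\tag{11}$$
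The sender announces one of three cases.

1. If a functional $v$ witnesses the failure of (11), the sender adds to $Z$ a point $z\in A_0\cap T_q$ with $v(z)^2\ge\|v\|_{\Sigma_q}^2/|A_0|$.
2. If $q$ is spanned and $\theta\le1/\eta$, the protocol stops.
3. Otherwise, $q$ is *active*. If being active had posterior probability at least $0.9$, a *descent* follows.

Since $q\le1$ on $Z$, every spanned $q'$ consistent with the transcript satisfies
$$q\le D^c\max\{\theta,1\}\quad\text{on }T_{q'},\tag{12}$$
for an absolute constant $c$. So two functionals that stop with the same transcript are close, and the transcript identifies $q$.

In a descent, draw $O(L)$ public samples $q'$ from the posterior conditioned on being active. Each point of $X$ lies in $T_{q'}$ with probability at least $0.4$. Thus, with probability at least $1/2$, the sets $T_{q'}$ cover a fixed spanner of $X$. Redraw until they do. Then describe $f=q/(D^c\theta)$ on every $T_{q'}$ by Lemma 4.3.

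The receiver now knows $f$ on $X$ within $D\eta^{1/3}$. At any $p\in X$ with $q(p)\ge\theta/2$, every consistent functional therefore exceeds 1. These points leave $X$, so each descent at least halves $\theta$.

**Cost of the Descents.** The sets $S$ used in descent $j$ lie in
$$W_j=\{\sqrt\eta\,D^c\theta_j<q\le D^c\theta_j\}\subseteq\{q>1\}.$$
Each point lies in $\tilde O(1)$ of these windows. Since $q$ is light, the terms $\omega_S^2(S)\le\omega^0_{\{q>1\}}(W_j)$ sum to $\tilde O(k)$.

Let $\bar\kappa_j(p)$ be the posterior mean of $\kappa_q(p)$ at the start of the round. These posterior means form a martingale. The samples are independent of $q$ given the transcript, so the terms $\kappa_{q'}(S)$ have expected total
$$\lesssim\mathbb E\sum_j\bar\kappa_j(W_j)\lesssim\sum_p\mathbb E\max_j\bar\kappa_j(p).$$
Put $\mu_0=\mu+\mathrm{unif}_{A_0}$. As $\bar\kappa_j\le\mathrm{poly}\cdot\mu_0$, integrating Doob's inequality bounds each summand by $\mu_0(p)+O(L)\,\mathbb E\kappa_q(p)$. The total is $\lesssim k$.

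In every descent, some $T_{q'}$ contains a spanner point with $f\ge1/\mathrm{poly}$. By the last assertion of Lemma 4.3, the additive overhead of the descent is absorbed as well.

**Cost of the Other Rounds.** An announcement costs $O(L)$. A round in which being active has probability below $0.9$ adds a point or stops with probability above $0.1$. Any other round without a descent adds a point or stops. It remains to prove that $\mathbb E|Z|\lesssim k$.

Let $X_\infty$ be the final value of $X$. For a test cell $C$, put $\alpha=\mu(A\setminus T_q\mid C)$ and $\beta=\mu(A\setminus X_\infty\mid C)$. When a point is deleted, it lies outside $T_q$ with conditional probability above $1/2$. Summing over the rounds after whose deletions the deleted fraction of $C$ exceeds $x$ gives
$$\mathbb E(\beta-x)_+\le2\,\mathbb E[\alpha\mathbf 1_{\beta>x}].$$
Hence
$$\Pr[\beta>x+4\gamma_1]\le\tfrac12\Pr[\beta>x]+\Pr[\alpha\ge\gamma_1]/(2\gamma_1).$$
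Iterating about $L^2/4$ times yields $\Pr[\beta\ge\gamma_2]\le D^{-5}+\Pr[\alpha\ge\gamma_1]/\gamma_1$. By (3), $\mathbb E\,\omega^2_{A\setminus X_\infty}(A)\lesssim k$. By (2), the matrix $\Sigma_\infty=\int_{T_q\cap X_\infty}p^{\otimes2}d\mu$ is at least $I/2$ on a subspace of codimension $l$, where $\mathbb E\,l\lesssim k$.

Work in the range of $\Sigma_q$, and add the matrices $z^{\otimes2}$ in order to $G=\Sigma_q/a^4+\Sigma_\infty$. By the choice of $z$, the points are distinct, and each addition multiplies the determinant by at least $a^4/(2|A_0|)$.

On the other hand, $\sum_Zz^{\otimes2}\preceq\Sigma_q\preceq2aI$ has rank at most $|Z|$. Relative to $G$, all its eigenvalues are at most $a^4$, and all but $l$ are at most $4a$. Therefore
$$\big(a^4/(2|A_0|)\big)^{|Z|}\le(2a^4)^l(5a)^{|Z|},$$
which gives $|Z|\le3l$.

The expected length of the transcript is thus $\lesssim k$, and so $\ln|\mathcal Q|\lesssim k$. This proves Theorem 3.2. □

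## 5 CONCLUSION

In fixed dimension $d$, exact point search with space $n^{1+u}$ admits a Monte Carlo index with query exponent $1-\tilde\Omega(u/\sqrt d)$ on arbitrary real inputs. For fixed $u$, squaring the dimension to turn hyperplane queries into point queries therefore loses only polylogarithmic factors in the saving $1-\rho$, compared with partition trees. We have not proved a matching unconditional lower bound. It also remains open to make the index deterministic, and to reduce its constants enough to allow a growing dimension.
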